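\documentclass[preprint,1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\adjoint}{\mathop{\&}\nolimits}
\def\P{\ensuremath{\mathbb{P}}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Odd cycles and the existence of stable models of\\ multi-adjoint normal logic programs on $[0,1]^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stable models of a multi-adjoint normal logic program are the fix-points of a decreasing operator. This operator can be discontinuous even when all the connectives are continuous, and for this reason the existence theorem of Cornejo, Lobo and Medina fails as stated.

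This paper studies finite programs on the lattices $[0,1]^d$ with arbitrary, possibly discontinuous, aggregators and negations. We associate with each program a directed graph whose vertices are thresholds on truth-values. If this graph has no odd cycle then, for every finite set of thresholds, some interpretation is stable with respect to all of them. Under an additional order condition on the components of the graph which contain a discontinuity, a stable model exists. Both statements follow from a fix-point theorem for discontinuous decreasing mappings of a cube.

We deduce a necessary and sufficient condition. If a multi-adjoint algebra on $[0,1]^d$ includes the \L{}ukasiewicz adjoint pair, or if $d=1$ and it includes the product pair, then all its programs have stable models if and only if the graph of the algebra has no odd cycle. An example shows that the hypothesis on the adjoint pairs cannot simply be removed.
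\end{abstract}

\end{frontmatter}

\section{Introduction}

A logic program with negation need not have a stable model~\cite{GL}. Hence, one of the first questions about any many-valued extension of logic programming is under which conditions stable models exist. This paper considers the question for multi-adjoint normal logic programs. They were introduced by Cornejo, Lobo and Medina~\cite{CLM}, who added a negation to the framework of~\cite{MOV}, where several implications and general monotonic aggregators can be combined. Three kinds of sufficient conditions are known in related settings:
\begin{itemize}
\item A finite classical program has a stable model if no cycle of its dependency graph goes through an odd number of negations~\cite{Dung,Fages,Kunen}.
\item A program on a bilattice has a stable model when its connectives preserve the knowledge ordering~\cite{Fitting}. Approximation fixpoint theory carries this idea to fuzzy programs~\cite{KHS}, but there it only guarantees a pair of bounds.
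\item A normal residuated program on $[0,1]$ has a stable model if its t-norm and its negation are continuous~\cite{Madrid}.
\end{itemize}

The existence theorem of~\cite{CLM} asserts that the last result extends to all continuous aggregators on convex compact lattices. Example~\ref{ex:counter} shows that it does not, since the least model of the reduct can be a discontinuous function of the interpretation. Discontinuities also enter directly, through threshold aggregators, through negations and through t-norms which are only left-continuous. The problem is therefore to decide which discontinuities prevent the existence of stable models.

We answer it by means of a dependency graph whose vertices are \emph{cuts}, that is, statements such as ``the value of $p$ is greater than $\alpha$'' or ``the value of $p$ is at least $\alpha$''. For finite programs on $[0,1]^d$, with no continuity assumption on the aggregators or on the negation, we prove the following.
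\begin{enumerate}
\item If the cut graph of a program has no odd cycle, then the stability condition can be satisfied on any finite set of cuts. If, in addition, the components containing a discontinuity satisfy an order condition, which we call pointedness, then the program has a stable model (Theorem~\ref{th:program}).
\item If the algebra of truth-values includes the \L{}ukasiewicz pair, or if $d=1$ and it includes the product pair, then every program has a stable model if and only if the cut graph of the algebra has no odd cycle (Theorem~\ref{th:algebra}).
\item Without pointedness, or without a hypothesis on the adjoint pairs, the absence of odd cycles does not ensure a stable model (Example~\ref{ex:sharp}).
\end{enumerate}

On these lattices, the three conditions listed above are particular cases of the first statement. It also covers programs to which none of them applies. For instance, we determine which nilpotent minimum t-norms, all of them discontinuous, guarantee stable models under the standard negation (Corollary~\ref{cor:nilpotent}).

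The core of the paper is a fix-point theorem for arbitrary decreasing mappings of a cube (Theorem~\ref{th:fix}). Its closest relatives are Richardson's theorem on kernels of graphs without odd cycles~\cite{Richardson} and Richard's theorem for mappings of products of finite chains without negative circuits~\cite{Richard}. Their graphs have one vertex for each variable. The cut graph has a continuum of vertices and need not have an initial component, so it does not support an induction along its components. Moreover, continuous mappings always satisfy our hypotheses, so the proof must contain a topological argument.

This paper is organized as follows. Section~\ref{sec:prel} recalls the required notions. Section~\ref{sec:graph} introduces the cut graph and Section~\ref{sec:fix} proves the fix-point theorem. Its consequences for stable models are presented in Section~\ref{sec:stable}. Section~\ref{sec:concl} contains the conclusions and some open questions.

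\section{Preliminaries}\label{sec:prel}

This section fixes the syntax and the semantics of the programs, and collects the tools from graph theory and fix-point theory used later.

\subsection{Multi-adjoint normal logic programs}

Throughout the paper, $L=[0,1]^d$ is ordered componentwise, with bottom $\bot$ and top $\top$. The words \emph{increasing} and \emph{decreasing} are understood in the weak sense.

\begin{definition}
A \emph{multi-adjoint normal algebra} $\LL$ on $L$ consists of:
\begin{enumerate}
\item a non-empty finite family of adjoint pairs $(\adjoint_i,\leftarrow_i)$, where $\adjoint_i$ is increasing in both arguments and has identity $\top$, and $x\le(y\leftarrow_i z)$ if and only if $x\adjoint_i z\le y$;
\item a set of increasing mappings $L^k\to L$, of any arities, called \emph{aggregators};
\item a decreasing mapping $\neg\colon L\to L$ with $\neg\bot=\top$ and $\neg\top=\bot$.
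\end{enumerate}
\end{definition}

An operator \emph{acts componentwise} if, for each $j$, the $j$-th coordinate of its value only depends on the $j$-th coordinates of its arguments. The G\"odel, product and \L{}ukasiewicz conjunctors apply $\min\{x,y\}$, $xy$ and $\max\{0,x+y-1\}$, respectively, in every coordinate.

\begin{definition}
A \emph{multi-adjoint normal logic program (MANLP)} $\P$ on $\LL$ is a finite set of rules $\langle p\leftarrow_i\mathcal B;\vartheta\rangle$. Here $p$ is a propositional symbol, $\vartheta\in L$, and the body $\mathcal B$ is built from symbols, negated symbols and elements of $L$ by means of conjunctors and aggregators.
\end{definition}

In~\cite{CLM}, a symbol cannot appear both negated and non-negated in one body. Our existence results do not need this restriction, and all the programs without stable models that we construct satisfy it.

An \emph{interpretation} is a mapping from the set $\Pi_\P$ of symbols of $\P$ to $L$. Thus, it is a point of $[0,1]^n$, with $n=d\,|\Pi_\P|$. The \emph{reduct} $\P_I$ is obtained by replacing each literal $\neg q$ with the constant $\neg I(q)$. Its immediate consequence operator is
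$$
T_{\P_I}(J)(p)=\sup\{\vartheta\adjoint_i\hat J(\mathcal B)\mid\langle p\leftarrow_i\mathcal B;\vartheta\rangle\in\P_I\},
$$
where $\hat J(\mathcal B)$ is the value of $\mathcal B$ under $J$. This operator is increasing, so it has a least fix-point~\cite{Tarski}, which is the least model of $\P_I$~\cite{MOV}.

\begin{definition}
The \emph{stable operator} of $\P$ is $R_\P(I)=\mathrm{lfp}(T_{\P_I})$. A \emph{stable model} of $\P$ is a fix-point of $R_\P$.
\end{definition}

If $I\le I'$, then $T_{\P_{I'}}\le T_{\P_I}$. Hence, $R_\P$ is decreasing. The next example shows that it does not inherit the continuity of the connectives. It relies on the saturating effect of recursion through the \L{}ukasiewicz disjunction, which is well known in fuzzy answer set programming~\cite{AP,Blondeel}.

\begin{example}\label{ex:counter}
On $[0,1]$, consider the G\"odel pair, the negation $\neg x=1-x$, the aggregator $@(x,y)=\min\{1,x+y\}$ and the program
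$$
\langle q\leftarrow_G\neg p;\,1\rangle\qquad\qquad\langle p\leftarrow_G @(p,q);\,1\rangle
$$
If $I(p)=1$, the least model of the reduct assigns $0$ to both symbols. If $I(p)<1$, it assigns a positive value to $q$ and, therefore, the value $1$ to $p$. Thus, there is no stable model.

This program satisfies the hypotheses of the existence theorem in~\cite[Section~4.1]{CLM}. The proof given there uses that a countable composition of continuous operators is continuous, which fails here.\qed
\end{example}

\subsection{Some notions of graph theory and fix-point theory}

Graphs are directed, may be infinite and may have loops. If $\gamma\to\delta$ is an arc, then $\gamma$ is a \emph{predecessor} of $\delta$ and $\delta$ is a \emph{successor} of $\gamma$. A vertex \emph{reaches} another one if a finite walk, possibly of length $0$, leads from the former to the latter. A \emph{cycle} is a closed walk of positive length. A \emph{component} is a class of vertices which reach each other, and it \emph{contains} an arc if it contains both ends.

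Suppose that a graph has no odd cycle. Then all the walks between two given vertices of a component $K$ have the same parity. Hence, $K$ splits into two parts $K^+$ and $K^-$, unique up to their names, such that every arc of $K$ goes from one part to the other.

\begin{theorem}[Kakutani~\cite{Kakutani}]\label{th:kakutani}
Let $\Phi$ assign a non-empty convex subset of $[0,1]^n$ to each point of $[0,1]^n$. If the graph of $\Phi$ is closed, then $y\in\Phi(y)$ for some $y$.
\end{theorem}

Given a preorder $\sqsubseteq$, we write $x\equiv y$ when $x\sqsubseteq y$ and $y\sqsubseteq x$. The following fact is standard.

\begin{lemma}\label{lem:zorn}
Suppose that every non-empty $\sqsubseteq$-chain has a least upper bound and a greatest lower bound. If $G$ preserves $\sqsubseteq$ and some $x$ is comparable with $G(x)$, then $G(w)\equiv w$ for some $w$.
\end{lemma}
\begin{proof}
By duality, assume that $x\sqsubseteq G(x)$. The set $\{z\mid z\sqsubseteq G(z)\}$ is closed under $G$ and under least upper bounds of non-empty chains. By Zorn's lemma it has a maximal element $w$, and then $G(w)\equiv w$.\qed
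\end{proof}

\section{On the cut graph of a decreasing mapping}\label{sec:graph}

In this section and the next one, $Q=[0,1]^n$ with $n\ge1$, and $F\colon Q\to Q$ is an arbitrary decreasing mapping.

\begin{definition}
A \emph{cut} of $Q$ with \emph{direction} $j$ and \emph{level} $\alpha$ is either an \emph{open cut} $\{x\mid x_j>\alpha\}$, with $0\le\alpha<1$, or a \emph{closed cut} $\{x\mid x_j\ge\alpha\}$, with $0<\alpha\le1$. Being open or closed is the \emph{type} of the cut. A cut \emph{separates} two points if it contains exactly one of them, and it \emph{splits} a set if it separates two of its points.
\end{definition}

Given $\alpha<\beta$, the \emph{band} of $[\alpha,\beta]$ in direction $j$ is the set of cuts of direction $j$ which separate the points with $x_j=\alpha$ from those with $x_j=\beta$. A \emph{line} of direction $j$ is a subset of $Q$ obtained by fixing all the coordinates except the $j$-th one. A \emph{box} is a product of $n$ non-empty subintervals of $[0,1]$, which need not be closed.

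\begin{definition}
The \emph{cut graph} $\Gamma(F)$ has the cuts of $Q$ as vertices. It has an arc $\gamma\to\delta$ if there exists a line $\ell$, with the direction of $\gamma$, such that
$$
x\in\gamma\iff F(x)\notin\delta\qquad\text{for all }x\in\ell.
$$
The arc is a \emph{jump} if $\gamma$ and $\delta$ have the same type.
\end{definition}

The type changes an even number of times along a cycle. Therefore, \emph{a cycle is odd if and only if it has an odd number of jumps}.

\begin{definition}
Suppose that $\Gamma(F)$ has no odd cycle. A component $K$ is \emph{pointed} if its two parts can be named so that $\gamma\subseteq\delta$ whenever $\gamma\in K^+$ and $\delta\in K^-$ have the same direction.
\end{definition}

In particular, $K$ is pointed if any two of its cuts with the same direction lie in the same part. The next lemma shows that jumps correspond to discontinuities, and that their influence spreads over whole bands.

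\begin{lemma}\label{lem:bands}
The following statements hold in $\Gamma(F)$.
\begin{enumerate}
\item If $x$ and $x'$ lie on a line and $\delta$ separates $F(x)$ from $F(x')$, then some predecessor of $\delta$ separates $x$ from $x'$.
\item If $\gamma\to\delta$ is a jump, then $\delta$ belongs to a band formed by successors of $\gamma$.
\item If $\gamma\to\delta$ and $\gamma$ belongs to a band $\mathcal D$, then $\delta$ belongs to a band all of whose cuts have a predecessor in $\mathcal D$.
\item If a walk of length $k$ from $\gamma$ to $\delta$ begins with a jump, then $\delta$ belongs to a band all of whose cuts are reached from $\gamma$ by walks of length $k$.
\item $F$ is continuous if and only if there are no jumps.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The points $z$ of the line with $F(z)\notin\delta$ form an upper set of the line which contains exactly one of $x$ and $x'$. This set is the trace of a cut.

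(2) Let $\ell$ be a line giving the arc, and let $z$ be its point at the level of $\gamma$. Let $j$ and $\alpha$ be the direction and the level of $\delta$, and put $\beta=F_j(z)$. If both cuts are open, then $\beta>\alpha$, $F_j\ge\beta$ on $\ell\setminus\gamma$ and $F_j\le\alpha$ on $\ell\cap\gamma$. Hence, the band of $[\alpha,\beta]$ is as required. If both are closed, then $\beta<\alpha$, $F_j\ge\alpha$ on $\ell\setminus\gamma$ and $F_j\le\beta$ on $\ell\cap\gamma$, and we take the band of $[\beta,\alpha]$.

(3) On a line giving the arc, let $x$ and $x'$ be the points at the two ends of $\mathcal D$. They are separated by $\gamma$, so $F(x)$ and $F(x')$ are separated by $\delta$. The cuts with the direction of $\delta$ which separate $F(x)$ from $F(x')$ form a band, and (1) applies to each of them.

(4) This follows from (2) and (3) by induction on $k$.

(5) The proof of (2) shows that a jump produces a discontinuity. Conversely, a decreasing mapping which is continuous on every line is continuous. Hence, if $F$ is discontinuous, the restriction $f$ of some $F_j$ to a line, say of direction $i$, is discontinuous at some $c$. If $\alpha=f(c^+)<f(c)$, then $\{x_i>c\}\to\{x_j>\alpha\}$ is a jump. If $\alpha=f(c^-)>f(c)$, then $\{x_i\ge c\}\to\{x_j\ge\alpha\}$ is a jump.\qed
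\end{proof}

A set of cuts $Z$, together with a partition $Z=Z^+\cup Z^-$, will be called a \emph{signed set} if it is closed under predecessors and every arc inside $Z$ goes from one part to the other. Its \emph{half-spaces} are the cuts in $Z^+$ and the complements of the cuts in $Z^-$. We denote by $\HH$ the family of these half-spaces, and we define
$$
x\sqsubseteq y\iff\text{every }H\in\HH\text{ which contains }x\text{ also contains }y.
$$
This preorder is the product of $n$ preorders $\sqsubseteq_j$ on $[0,1]$. Its $\equiv$-classes and the sets $\{x\mid x\sqsubseteq u\}$ are boxes. If $Z\ne\varnothing$, no class is equal to $Q$. The preorder plays the role of the knowledge ordering of a bilattice.

\begin{lemma}\label{lem:preserve}
The preorder of a signed set is preserved by $F$, and by the mappings $x\mapsto x\wedge z$ with $z\in Q$.
\end{lemma}
\begin{proof}
Let $x\sqsubseteq y$. By changing one coordinate at a time, we may assume that $x$ and $y$ lie on a line. Suppose that some half-space contains $F(x)$ but not $F(y)$, and let $\delta\in Z$ be its cut. By Lemma~\ref{lem:bands}(1), a predecessor $\gamma$ of $\delta$ separates $x$ from $y$. If $\delta\in Z^+$, then $x<y$ and $\gamma\in Z^-$. If $\delta\in Z^-$, then $y<x$ and $\gamma\in Z^+$. In both cases, the half-space of $\gamma$ contains $x$ but not $y$, which is a contradiction.

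For the second assertion, let $\delta$ be a cut. If $z\in\delta$, then $x\wedge z\in\delta$ is equivalent to $x\in\delta$. If $z\notin\delta$, it never holds.\qed
\end{proof}

\section{On the existence of fix-points}\label{sec:fix}

The aim of this section is to prove the following result.

\begin{theorem}\label{th:fix}
Let $F\colon[0,1]^n\to[0,1]^n$ be a decreasing mapping such that $\Gamma(F)$ has no odd cycle.
\begin{enumerate}
\item For every finite set $E$ of cuts, there exists $x$ such that no cut in $E$ separates $x$ from $F(x)$.
\item If every component which contains a jump is pointed, then $F$ has a fix-point.
\end{enumerate}
\end{theorem}

First, we will show that $F$ maps some smaller box into itself. That box need not be closed, so this step cannot simply be repeated. A truncation argument will then complete the proof.

\subsection{Invariant boxes}

A box $W$ is \emph{invariant} if $F(W)\subseteq W$. It is \emph{firm} if $y\in W$ whenever there are points $x^k\in W$ such that both $x^k$ and $F(x^k)$ converge to $y$. Closed boxes are firm.

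\begin{proposition}\label{prop:box}
If $\Gamma(F)$ has no odd cycle, then there exists an invariant box $W\ne Q$. If, moreover, every component which contains a jump is pointed, then $W$ can be chosen firm.
\end{proposition}
\begin{proof}
We distinguish two cases.

\medskip\noindent\textit{Case A: some cut $\delta_0$ is not the end of any walk beginning with a jump.}

Let $Z$ be the set of cuts which reach $\delta_0$. It is closed under predecessors and it contains no jump. Hence, it is a signed set if we put its open cuts in $Z^+$ and its closed cuts in $Z^-$. All its half-spaces are open.

For $y\in Q$, let $\Phi(y)$ be the intersection of the closed convex hulls of the sets $F(U)$, where $U$ runs over the neighbourhoods of $y$. We claim that
\begin{equation}\label{eq:phi}
y\in\Phi(y)\quad\text{implies}\quad F(y)\sqsubseteq y.
\end{equation}
Let $H\in\HH$ contain $F(y)$. Since no arc into $Z$ is a jump, $F^{-1}(H)$ meets every line in a relatively open set. Suppose that $H=\{x_j>\alpha\}$. By raising the coordinates of $y$ one after another, we find $y'\ge y$ such that $F(y')\in H$, and $y'_i>y_i$ whenever $y_i<1$. On the neighbourhood $\{x\mid x\le y'\}$ of $y$ we have $F_j\ge F_j(y')>\alpha$. Hence, $\Phi(y)\subseteq H$. If $H=\{x_j<\alpha\}$, the same conclusion is obtained by lowering the coordinates. This proves~\eqref{eq:phi}.

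The sets $\Phi(y)$ are non-empty and convex. The graph of $\Phi$ is closed, because an open neighbourhood of $y$ is a neighbourhood of all nearby points. By Theorem~\ref{th:kakutani} and~\eqref{eq:phi}, the set $P=\{u\mid F(u)\sqsubseteq u\}$ is not empty. By Lemma~\ref{lem:preserve}, $F(P)\subseteq P$.

If some $u\in P$ is not a greatest element for $\sqsubseteq$, take $W=\{x\mid x\sqsubseteq u\}$. This box is invariant and different from $Q$. It is closed, since it is an intersection of complements of half-spaces.

Otherwise, $P$ is exactly the class of the greatest elements, and we take $W=P$. This is an invariant box different from $Q$. If $x^k$ and $F(x^k)$ converge to $y$, then $y\in\Phi(y)$, and so $y\in P$ by~\eqref{eq:phi}. Thus, $W$ is firm.

\medskip\noindent\textit{Case B: every cut is the end of a walk beginning with a jump.}

\smallskip\noindent\textit{Step 1: there is an initial component.}
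Let us say that a cut $\gamma$ \emph{governs} a band if all the cuts in the band are reached from $\gamma$ by walks of one and the same length. By Lemma~\ref{lem:bands}(4), every cut belongs to a governed band. Hence, for each direction and each $\alpha\in[0,1]$, there is $\varepsilon>0$ such that the bands of $[\alpha-\varepsilon,\alpha]$ (if $\alpha>0$) and of $[\alpha,\alpha+\varepsilon]$ (if $\alpha<1$) are governed. By compactness, there exists a subdivision $0=t_0<\dots<t_r=1$ such that the band of each $[t_{s-1},t_s]$ in each direction is governed. These finitely many \emph{basic bands} contain all the cuts.

Choose a governor for each basic band. Among these finitely many governors there is one, $\gamma$, which reaches every governor that reaches it. Let $K$ be the set of cuts which reach $\gamma$. Each $\delta\in K$ is reached from a governor. That governor reaches $\gamma$, so it is reached from $\gamma$, and so is $\delta$. Therefore, $K$ is a component, and it is closed under predecessors. It contains a jump, because $\gamma$ is the end of a walk beginning with a jump.

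As there are no odd cycles, $K=K^+\cup K^-$ is a signed set. From now on, $\HH$ and $\sqsubseteq$ refer to it. Two cuts of $K$ in the same basic band are reached from its governor by walks of equal length, and these walks lie in $K$. Hence, \emph{no basic band meets both $K^+$ and $K^-$}. Consequently, on each interval $[t_{s-1},t_s]$, the preorder $\sqsubseteq_j$ contains either the usual ordering or its reverse.

\smallskip\noindent\textit{Step 2: non-empty chains have least upper bounds and greatest lower bounds.}
We can work in one coordinate $j$ and, by exchanging $K^+$ and $K^-$, consider only upper bounds. Let $C$ be a non-empty $\sqsubseteq_j$-chain without a greatest element. Some interval $[t_{s-1},t_s]$ contains a cofinal part $C'$ of $C$. Suppose that $\sqsubseteq_j$ contains the usual ordering on that interval, the other case being symmetric. Then the usual supremum $c$ of $C'$ is an upper bound of $C$.

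Let $u$ be another upper bound. If $u<c$, take $v\in C'$ with $u<v$, and $v'\in C'$ with $v'\not\sqsubseteq_j v$. Then $v<v'$, and some half-space contains $v'$ but not $v$. This half-space does not contain $u$ either, which contradicts $v'\sqsubseteq_j u$. Thus, $v\le c\le u$ for any $v\in C'$. A half-space containing $c$ contains $v$ or $u$, and in both cases it contains $u$. Hence, $c\sqsubseteq_j u$.

\smallskip\noindent\textit{Step 3: there is an invariant class.}
We follow the usual proof of the fix-point property of dismantlable ordered sets, see~\cite{Rival}. By raising one coordinate at a time through the subdivision, we obtain points
$$
(0,\dots,0)=z^0\le z^1\le\dots\le z^m=(1,\dots,1)
$$
such that consecutive ones are $\sqsubseteq$-comparable. Put $G_i(x)=F(x)\wedge z^i$. By Lemma~\ref{lem:preserve}, each $G_i$ preserves $\sqsubseteq$, and $G_i(x)$ is comparable with $G_{i+1}(x)$ for every $x$.

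The mapping $G_0$ fixes $z^0$. If $G_i(x)\equiv x$, then $x$ is comparable with $G_{i+1}(x)$, and Lemma~\ref{lem:zorn} provides $x'$ with $G_{i+1}(x')\equiv x'$. Since $G_m=F$, we arrive at a point $x$ with $F(x)\equiv x$. Its class is an invariant box different from $Q$. This proves the first assertion of the proposition.

\smallskip\noindent\textit{Step 4: choice of the class when $K$ is pointed.}
Name the parts of $K$ as in the definition of pointedness. For each direction $j$, let $o_j$ be the right end of the last basic band which meets $K^-$, or $0$ if there is none. The cuts of $K^+$ with direction $j$ lie in later bands. Hence, the point $o$ belongs to no half-space, and it is a least element for $\sqsubseteq$.

Let $S$ be the set of points $x$ such that:
\begin{itemize}
\item[(i)] $x\sqsubseteq F(x)$;
\item[(ii)] if $F(u)\sqsubseteq u$ and $u$ belongs to all the \emph{closed} half-spaces which contain $x$, then $x\sqsubseteq u$.
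\end{itemize}
Clearly, $o\in S$. If $x\sqsubseteq x'$ and $u$ satisfies the hypothesis of (ii) for $x'$, then it satisfies it for $x$. It follows that $S$ is closed under least upper bounds of non-empty chains. It is also closed under $F$, because $x\sqsubseteq u$ gives $F(x)\sqsubseteq F(u)\sqsubseteq u$. By Zorn's lemma, $S$ has a maximal element $w$, and then $F(w)\equiv w$. Let $W=W_1\times\dots\times W_n$ be the class of $w$. It is invariant and different from $Q$.

\smallskip\noindent\textit{Step 5: $W$ is firm.}
Suppose that $x^k\in W$, and that $x^k$ and $F(x^k)$ converge to $y$. Let $J=\{j\mid y_j\notin W_j\}$. For $j\in J$, the number $y_j$ is an endpoint of $W_j$, so only one cut of direction $j$ separates $y$ from all the points of $W$. Hence, exactly one half-space $H_j\in\HH$ of direction $j$ separates $y$ from $w$. Put
$$
J^{\uparrow}=\{j\in J\mid y\in H_j\},\qquad J^{\downarrow}=\{j\in J\mid w\in H_j\}.
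$$
Since $y$ is in the closure of $W$, the half-space $H_j$ is closed for $j\in J^\uparrow$, and it is not closed for $j\in J^\downarrow$.

Let $y^\uparrow$ agree with $y$ on $J^\uparrow$ and with $w$ on the other coordinates, and define $y^\downarrow$ in the same way from $J^\downarrow$. The half-spaces containing $y^\uparrow$ are those containing $w$, together with the $H_j$ for $j\in J^\uparrow$. The half-spaces containing $y^\downarrow$ are those containing $w$, except the $H_j$ for $j\in J^\downarrow$. In particular, $y^\downarrow\sqsubseteq w\sqsubseteq y^\uparrow$, and so
\begin{equation}\label{eq:between}
F(y^\downarrow)\sqsubseteq w\sqsubseteq F(y^\uparrow).
\end{equation}

Fix $j\in J$. If $y_j$ is the right endpoint of $W_j$, let $v$ be the componentwise infimum of the points $x^k$. Then $F_j(v)\ge F_j(x^k)$ for all $k$, and so $F_j(v)\ge y_j$. If $y_j$ is the left endpoint, let $v$ be their componentwise supremum, so that $F_j(v)\le y_j$. In both cases, $F(v)\in H_j$ if and only if $y\in H_j$.

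Each coordinate $v_i$ is a term or the limit of the sequence $x_i^k$. Thus, $v_i\in W_i$ or $v_i=y_i$, which gives $y^\downarrow\sqsubseteq v\sqsubseteq y^\uparrow$. By Lemma~\ref{lem:preserve}, $F(y^\uparrow)\in H_j$ if $j\in J^\uparrow$, and $F(y^\downarrow)\notin H_j$ if $j\in J^\downarrow$. Together with~\eqref{eq:between}, this yields
$$
y^\uparrow\sqsubseteq F(y^\uparrow)\qquad\text{and}\qquad F(y^\downarrow)\sqsubseteq y^\downarrow.
$$

The point $y^\downarrow$ belongs to all the closed half-spaces which contain $w$. By (ii), $w\sqsubseteq y^\downarrow$, and so $J^\downarrow=\varnothing$. The point $y^\uparrow$ satisfies (i). It also satisfies (ii), since $w$ does and the half-spaces which contain $y^\uparrow$ but not $w$ are closed. By the maximality of $w$, we obtain $J^\uparrow=\varnothing$. Therefore, $y\in W$.\qed
\end{proof}

\subsection{Truncations and proof of Theorem~\ref{th:fix}}

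Given a closed box $B=[a,b]$, put $r_B(x)=a\vee(x\wedge b)$. The \emph{truncation} of $F$ to $B$ is the decreasing mapping $F_B\colon B\to B$ defined by $F_B(x)=r_B(F(x))$. We will use two elementary facts:
\begin{itemize}
\item If $B'\subseteq B$ are closed boxes, then $F_{B'}=r_{B'}\circ F_B$ on $B'$.
\item If a cut splits $B$, then it never separates $x$ from $r_B(x)$.
\end{itemize}

A closed box with more than one point becomes a cube after deleting its constant coordinates and rescaling the others. Its cuts correspond to the cuts of $Q$ which split it. An equivalence defining an arc of $\Gamma(F_B)$ remains true for $F$ by the second fact, and it extends to the whole line of $Q$ by monotonicity. Hence, $\Gamma(F_B)$ is a subgraph of $\Gamma(F)$. Each of its components lies in a component of $\Gamma(F)$ and inherits the partition. Consequently, $F_B$ satisfies each hypothesis of Theorem~\ref{th:fix} which $F$ satisfies.

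\begin{proof}[of Theorem~\ref{th:fix}]
We define a family $\mathcal F$ of closed boxes for each of the two statements.
\begin{itemize}
\item For (1), $B\in\mathcal F$ if no cut in $E$ separates $F_B(x)$ from $F(x)$, for any $x\in B$.
\item For (2), $B\in\mathcal F$ if there is $\varepsilon>0$ such that $F_B(x)=F(x)$ whenever $x\in B$ and $\|F_B(x)-x\|<\varepsilon$.
\end{itemize}
In both cases $Q\in\mathcal F$, and it suffices to prove that $\mathcal F$ contains a box with a single point. Moreover, if $B\in\mathcal F$ and $B'\subseteq B$ is a closed box invariant under $F_B$, then $B'\in\mathcal F$, because $F_{B'}=F_B$ on $B'$.

For $B'=[a',b']$ and $B=[a,b]$, write $B'\unlhd B$ if $B'\subseteq B$ and, for every $j$,
$$
b'_j<b_j\ \Rightarrow\ F_j\le b_j\text{ on }B',\qquad\quad a'_j>a_j\ \Rightarrow\ F_j\ge a_j\text{ on }B'.
$$
This is a partial ordering. For transitivity, note that if $B''\unlhd B'\unlhd B$ and $b''_j<b_j$, then either $b'_j<b_j$ or $b''_j<b'_j=b_j$, and in both cases $F_j\le b_j$ on $B''$.

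\smallskip\noindent\textit{The family has a minimal element.}
Let $\mathcal C\subseteq\mathcal F$ be a non-empty chain, with intersection $B^*=[a^*,b^*]$. If $B\in\mathcal C$ and $b_j^*<b_j$, then some $B'\in\mathcal C$ has $b'_j<b_j$. Necessarily $B'\unlhd B$, so $F_j\le b_j$ on $B^*$. The same reasoning applies to lower endpoints. Hence, $B^*\unlhd B$ for all $B\in\mathcal C$.

It follows that, if no member of $\mathcal C$ has $b_j=b_j^*$, then $F_j\le b^*_j$ on $B^*$, and similarly for $a_j^*$. Choose $B\in\mathcal C$ which shares with $B^*$ each of the $2n$ endpoints that is shared by some member of $\mathcal C$. Then $F_B(B^*)\subseteq B^*$, and so $B^*\in\mathcal F$. By Zorn's lemma, $\mathcal F$ has a $\unlhd$-minimal element.

\smallskip\noindent\textit{A minimal element has a single point.}
Suppose that a minimal $B=[a,b]$ has more than one point. By Proposition~\ref{prop:box}, there is a box $W\subsetneq B$ invariant under $F_B$, which is firm for $F_B$ in case (2).

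Write $W$ as an increasing union of closed boxes $B_k$, by keeping fixed the endpoints which belong to the intervals $W_j$ and approaching the remaining ones. Every compact subset of $W$ is contained in some $B_k$, and $r_{B_k}$ converges to the identity uniformly on $W$.

If the $j$-th upper endpoint of $B_k$ is less than $b_j$, then $b_j\notin W_j$. By invariance, $(F_B)_j<b_j$ on $W$, and so $F_j<b_j$ on $W$. The same holds for lower endpoints. Thus, $B_k\unlhd B$ and $B_k\ne B$. We will contradict minimality by showing that some $B_k$ belongs to $\mathcal F$.

In case (1), take $k$ such that every cut in $E$ which splits $W$ also splits $B_k$. Then no cut in $E$ separates a point $z\in W$ from $r_{B_k}(z)$. Applying this to $z=F_B(x)$, with $x\in B_k$, we obtain $B_k\in\mathcal F$.

In case (2), we claim that there exists $k$ such that
\begin{equation}\label{eq:k}
x\in B_k\ \text{ and }\ \|F_{B_k}(x)-x\|<1/k\quad\text{imply}\quad F_B(x)\in B_k.
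\end{equation}
Otherwise, choose a counterexample $x^k$ for each $k$. Then $F_B(x^k)-x^k\to0$. Along a subsequence, $x^k$ and $F_B(x^k)$ converge to a point $y$, which belongs to $W$ by firmness. The points $F_B(x^k)$ of this subsequence and their limit form a compact subset of $W$. Hence, they all lie in $B_k$ for large $k$, which is a contradiction.

Take $k$ as in~\eqref{eq:k}, and let $\varepsilon$ witness that $B\in\mathcal F$. If $x\in B_k$ and $\|F_{B_k}(x)-x\|<\min\{\varepsilon,1/k\}$, then $F_{B_k}(x)=F_B(x)=F(x)$. Therefore, $B_k\in\mathcal F$.\qed
\end{proof}

\section{On the existence of stable models}\label{sec:stable}

We now apply Theorem~\ref{th:fix}, first to a single program and then to all the programs on a given algebra.

\subsection{A sufficient condition on a program}

The \emph{cut graph} of a MANLP $\P$ is $\Gamma(\P)=\Gamma(R_\P)$. Its vertices are the sets $\{I\mid I(p)\in\gamma\}$, where $p\in\Pi_\P$ and $\gamma$ is a cut of $L$. We denote them by $(p,\gamma)$.

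\begin{definition}
Let $A\subseteq[0,1]$. An interpretation $I$ is \emph{$A$-stable} for $\P$ if no cut with level in $A$ separates $I$ from $R_\P(I)$.
\end{definition}

In other words, $I$ and the least model of $\P_I$ have the same weak and strict $\alpha$-cuts, for every $\alpha\in A$. Stable models are exactly the $[0,1]$-stable interpretations. For $A=\{0,1/m,\dots,1\}$, an $A$-stable interpretation satisfies $\|R_\P(I)-I\|_\infty<1/m$.

\begin{theorem}\label{th:program}
Let $\P$ be a MANLP on any multi-adjoint normal algebra on $[0,1]^d$.
\begin{enumerate}
\item If $\Gamma(\P)$ has no odd cycle, then $\P$ has an $A$-stable interpretation for every finite $A$.
\item If $\Gamma(\P)$ has no odd cycle and every component which contains a jump is pointed, then $\P$ has a stable model.
\item If no jump of $\Gamma(\P)$ lies on a cycle, then $\P$ has a stable model.
\end{enumerate}
\end{theorem}
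\begin{proof}
The first two statements are Theorem~\ref{th:fix} for $F=R_\P$. In the third one, no component contains a jump, so there is no odd cycle and (2) applies.\qed
\end{proof}

In Example~\ref{ex:counter}, the vertex $(p,\{x\ge1\})$ has a loop, which is an odd cycle. The three conditions recalled in the introduction fit into Theorem~\ref{th:program} as follows.
\begin{itemize}
\item An arc $(p,\gamma)\to(q,\delta)$ requires a path from $p$ to $q$, with exactly one negation, in the usual dependency graph. If that graph has no cycle with an odd number of negations, then every walk between two cuts of the same symbol is even. Hence, (2) applies.
\item On the bilattice $[0,1]^2$, with $\neg(x_1,x_2)=(1-x_2,1-x_1)$ and componentwise operators, every arc leads from a first coordinate to a second one or conversely. Again, (2) applies.
\item If $R_\P$ is continuous, then there are no jumps. The proof of Proposition~\ref{prop:conj} below shows that this is the case for continuous t-norms and negations.
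\end{itemize}

\begin{remark}
Let $L'\subseteq[0,1]^d$ be a complete lattice under the componentwise ordering, such as the lattice $\mathcal C([0,1])$ of subintervals used in~\cite{CLM}. The mapping $\rho(x)=\sup_{L'}\{z\in L'\mid z\le x\}$ is an increasing retraction onto $L'$. The stable models of a program $\P$ on $L'$ are the fix-points of $I\mapsto R_\P(\rho\circ I)$, which is a decreasing mapping of a cube. Thus, Theorem~\ref{th:fix} also gives a sufficient condition on these lattices.
\end{remark}

\subsection{A necessary and sufficient condition on the algebra}

We next collect the arcs of all programs in one graph, which only involves truth-values.

\begin{definition}
The \emph{cut graph} $\Gamma(\LL)$ of an algebra $\LL$ has the cuts of $L$ as vertices. It has an arc $\gamma\to\delta$ if $(p,\gamma)\to(q,\delta)$ is an arc of $\Gamma(\P)$, for some MANLP $\P$ on $\LL$ and some $p,q\in\Pi_\P$.
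\end{definition}

Jumps and pointed components are defined as before. Statements (2) and (3) of Lemma~\ref{lem:bands} concern a single arc, so they hold in $\Gamma(\LL)$. Therefore, so does statement (4).

\begin{theorem}\label{th:algebra}
Let $\LL$ be a multi-adjoint normal algebra on $[0,1]^d$ in which at least one conjunctor acts componentwise, as is always the case for $d=1$. Consider the statements:
\begin{itemize}
\item[(a)] Every MANLP on $\LL$ has a stable model.
\item[(b)] Every MANLP on $\LL$ has an $A$-stable interpretation for every finite $A$.
\item[(c)] $\Gamma(\LL)$ has no odd cycle.
\end{itemize}
Then (a) implies (b), and (b) is equivalent to (c). The three statements are equivalent if $\LL$ includes the \L{}ukasiewicz pair, and also if $d=1$ and $\LL$ includes the product pair.
\end{theorem}
\begin{proof}
It is clear that (a) implies (b). A cycle of $\Gamma(\P)$ projects onto a cycle of $\Gamma(\LL)$ of the same length, so (c) implies (b) by Theorem~\ref{th:program}.

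\smallskip\noindent\textit{(b) implies (c).}
Suppose that there is a cycle with arcs $\gamma_k\to\gamma_{k+1}$, where $k$ is taken modulo an odd number $m$. The $k$-th arc comes from an arc $(p_k,\gamma_k)\to(q_k,\gamma_{k+1})$ of a program $\P_k$, and from a line $\ell_k$ of interpretations. We may assume that these programs have no symbols in common. Along $\ell_k$, the symbols other than $p_k$ have constant values, while the value of $p_k$ runs over a line $\lambda_k$ of $L$. Let $c_k$ be the least point of $\lambda_k$, and let $e_k$ be the unit vector in its direction.

Take new symbols $u_k$. In $\P_k$, replace $\neg p_k$ with $\neg u_k$, and replace every other negated symbol with its constant value along $\ell_k$. Let $\P$ consist of all the resulting rules, together with
$$
\langle u_k\leftarrow q_{k-1};\,e_k\rangle\qquad\qquad\langle u_k\leftarrow\top;\,c_k\rangle
$$
for each $k$, where $\leftarrow$ is the implication of a componentwise conjunctor.

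Let $I$ be an interpretation and $J=R_\P(I)$. Then $J(u_k)$ is the point of $\lambda_k$ whose free coordinate agrees with that of $J(q_{k-1})$. Consequently, if $I(u_{k-1})\in\lambda_{k-1}$, we have
$$
J(u_k)\in\gamma_k\iff J(q_{k-1})\in\gamma_k\iff I(u_{k-1})\notin\gamma_{k-1}.
$$
Let $A$ consist of the levels of the cuts $\gamma_k$ and the coordinates of the points $c_k$. If $I$ is $A$-stable, then $I(u_k)\in\lambda_k$ for all $k$. Moreover, $I(u_k)\in\gamma_k$ if and only if $I(u_{k-1})\notin\gamma_{k-1}$. This is impossible, since $m$ is odd.

\smallskip\noindent\textit{(c) implies (a), with the \L{}ukasiewicz pair.}
First, we prove the following property of $\Gamma(\LL)$:
\begin{itemize}
\item[$(\ast)$] if $\gamma\to\delta$, and $\delta'\supseteq\delta$ has the direction and the type of $\delta$, then $\gamma\to\delta'$.
\end{itemize}
Let $\alpha'\le\alpha$ be the levels of $\delta'$ and $\delta$, and take a program with an arc $(p,\gamma)\to(q,\delta)$. Add a new symbol $q'$ and the rule $\langle q'\leftarrow q;\vartheta\rangle$, with the \L{}ukasiewicz implication and with all the coordinates of $\vartheta$ equal to $1-\alpha+\alpha'$. As $\vartheta\adjoint z\in\delta'$ if and only if $z\in\delta$, we obtain the arc $(p,\gamma)\to(q',\delta')$.

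Now let $K$ be a component of $\Gamma(\LL)$ which contains a jump, starting at $\gamma$. Let $\delta\subseteq\delta'$ be cuts of $K$ with the same direction $j$. There is a walk from $\gamma$ to $\delta$ beginning with that jump. Let $k$ be its length. By Lemma~\ref{lem:bands}(4), $\delta$ belongs to the band of an interval $[\alpha,\beta]$ whose cuts are all reached from $\gamma$ in $k$ steps.

This band has a cut which is contained in $\delta'$ and has the type of $\delta'$. Indeed, we can take $\{x_j\ge\beta\}$ if $\delta'$ is closed, and $\{x_j>\max\{\alpha,\alpha'\}\}$ if $\delta'=\{x_j>\alpha'\}$. By $(\ast)$, $\delta'$ is also reached from $\gamma$ in $k$ steps. Hence, $\delta$ and $\delta'$ lie in the same part of $K$, and $K$ is pointed.

A component of $\Gamma(\P)$ which contains a jump projects into such a component $K$ and inherits its partition. Therefore, it is pointed, and Theorem~\ref{th:program}(2) gives (a).

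\smallskip\noindent\textit{(c) implies (a), with $d=1$ and the product pair.}
The weight $\alpha'/\alpha$ proves $(\ast)$ whenever $\delta'\ne\{x>0\}$. The previous argument shows that all the cuts of $K$, except possibly $\{x>0\}$, lie in one part, which we call $K^+$. As $\{x>0\}$ contains every cut, $K$ is pointed, and we conclude as before.\qed
\end{proof}

The next example shows that (c) does not imply (a) in general. It also shows that pointedness cannot be omitted from Theorems~\ref{th:fix}(2) and~\ref{th:program}(2).

\begin{example}\label{ex:sharp}
Consider the increasing mapping $h\colon[0,1]^2\to[0,1]$ given by
$$
h(s,t)=\begin{cases}t^2/2&\text{if }s=0\\ t^2&\text{if }0<s<1\\ (1+t)/2&\text{if }s=1\end{cases}
$$
Let $\LL$ be the algebra on $[0,1]^4$ with the G\"odel pair, no aggregators, and the negation
$$
\neg x=\big(h(1-x_2,1-x_3),\ h(1-x_3,1-x_4),\ 1-x_1,\ 1-x_2\big).
$$

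A fix-point of $\neg$ satisfies $x_1=h(1-x_2,x_1)$ and $x_2=h(x_1,x_2)$. The equation $t=h(s,t)$ forces $t\in\{0,1\}$, and it forces $t=s$ when $s\in\{0,1\}$. Thus, $x_1,x_2\in\{0,1\}$, $x_1=1-x_2$ and $x_2=x_1$, which is impossible. Hence, the program $\langle p\leftarrow_G\neg p;\top\rangle$ has no stable model.

Let us see that $\Gamma(\neg)$ has no odd cycle. Call the cuts $O_j=\{x_j>0\}$ and $C_j=\{x_j\ge1\}$ \emph{extreme}. We have $h(s,t)>0$ if and only if $t>0$ or $s=1$, and $h(s,t)=1$ if and only if $t=1$ and $s>0$. Therefore, the arcs ending at extreme cuts are
$$
\begin{array}{llll}
C_3,O_2\to O_1\quad&O_3,C_2\to C_1\quad&C_4,O_3\to O_2\quad&O_4,C_3\to C_2\\
C_1\to O_3&O_1\to C_3&C_2\to O_4&O_2\to C_4
\end{array}
$$
Each of them joins the sets $\{O_1,C_2,O_3,C_4\}$ and $\{C_1,O_2,C_3,O_4\}$. Hence, every cycle through an extreme cut is even. The remaining cycles have no jumps, because $\neg$ is continuous along each line except possibly at its ends.

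Finally, on this algebra the least model of a reduct is reached after finitely many iterations, using only $\wedge$ and $\vee$. Hence, for a cut $\delta$, the truth of $R_\P(I)(q)\in\delta$ is an increasing Boolean function of the statements $\neg I(r)\in\delta$. When only $I(p)$ varies, it is either constant or equivalent to $\neg I(p)\in\delta$. Consequently, $\Gamma(\LL)=\Gamma(\neg)$, and $\LL$ satisfies (c) but not (a).\qed
\end{example}

\subsection{Particular algebras}

For the standard negations, Theorem~\ref{th:algebra} takes a simple form. On the square, in the presence of the \L{}ukasiewicz pair, it says that continuity and the bilattice structure are the only two ways of guaranteeing stable models.

\begin{corollary}
Let $\LL$ include the \L{}ukasiewicz pair.
\begin{enumerate}
\item If $d=1$ and $\neg x=1-x$, then every MANLP has a stable model if and only if all the operators $R_\P$ are continuous.
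\item If $d=2$ and $\neg(x_1,x_2)=(1-x_2,1-x_1)$, then every MANLP has a stable model if and only if all the operators $R_\P$ are continuous, or all the conjunctors and aggregators act componentwise.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency was observed after Theorem~\ref{th:program}. For necessity, we know that $\Gamma(\LL)$ has no odd cycle.

(1) The rule $\langle q\leftarrow\neg p;1\rangle$ and property $(\ast)$ give an arc from each cut of level $\alpha$ to each cut of the other type with level at most $1-\alpha$. These arcs are not jumps, and every cut reaches every other one through them. Thus, any jump would lie on a cycle with exactly one jump, which is odd. The result follows from Lemma~\ref{lem:bands}(5).

(2) The same arcs exist, but now they change the direction. Let $S_1$ consist of the open cuts of direction $1$ and the closed cuts of direction $2$, and let $S_2$ consist of the remaining cuts. Each $S_i$ is strongly connected by these arcs, so no jump has both ends in the same $S_i$.

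Suppose that some operator does not act componentwise. Use it as a body, with $\neg p$ as one argument and suitable constants as the others. For some $j$, the $j$-th coordinate of the head is then non-constant along a line on which only $I(p)_j$ varies. By Lemma~\ref{lem:bands}(1), some open cut and some closed cut of direction $j$ have predecessors of direction $j$. These two arcs cannot be jumps, so one leads from $S_1$ to $S_2$ and the other from $S_2$ to $S_1$. We conclude as in (1).\qed
\end{proof}

The graph $\Gamma(\LL)$ is defined by means of least models. For conjunctive operators on $[0,1]$, and in particular for residuated programs, it can be read directly from the connectives. A \emph{section} of an operator is a mapping obtained by fixing all its arguments but one.

\begin{proposition}\label{prop:conj}
Let $d=1$, and suppose that every aggregator is bounded above by the minimum of its arguments. Then $\gamma\to\delta$ is an arc of $\Gamma(\LL)$ if and only if there is a composition $f$ of sections of conjunctors and aggregators such that, for all $x\in[0,1]$,
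$$
x\in\gamma\iff f(\neg x)\notin\delta.
$$
\end{proposition}
\begin{proof}
Given $f$, the rule $\langle q\leftarrow f(\neg p);1\rangle$ produces the arc.

For the converse, we first recall why the iteration stops; the idea is that of Knuth's algorithm~\cite{Knuth}. Let $n=|\Pi_\P|$, and let $J_k$ be the $k$-th iterate of $T_{\P_I}$ from the least interpretation. If $J_{k+1}(p)>J_k(p)$, with $k\ge1$, then a rule giving the new value has a symbol $q$ in its body with $J_k(q)>J_{k-1}(q)$. Moreover, $J_k(q)\ge J_{k+1}(p)$, because conjunctors and aggregators are bounded by the minimum. Hence, if $J_{n+1}\ne J_n$, there are symbols $p_1,\dots,p_{n+1}$ such that $p_k$ increases strictly at step $k$, while $J_k(p_k)$ is decreasing in $k$. Two of these symbols coincide, which is absurd. Thus, $R_\P(I)=J_n$.

Along a line giving an arc $(p,\gamma)\to(q,\delta)$, the value $R_\P(I)(q)$ is therefore a finite expression in $\neg x$, where $x=I(p)$, built from constants, operators and maxima. Write it as $g(x,\dots,x)$, where each variable of the decreasing function $g$ occurs once.

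Suppose that $\gamma=\{x>\alpha\}$. Take a minimal set $V$ of variables such that $g\notin\delta$ whenever the variables in $V$ exceed $\alpha$ and the others equal $\alpha$. The set of all the variables has this property and the empty set does not, so we can choose $v\in V$. By minimality, there is an assignment with $g\in\delta$ in which the variables in $V\setminus\{v\}$ exceed $\alpha$ and the others equal $\alpha$. If we now vary only $v$, then $g\notin\delta$ exactly when $v\in\gamma$. For a closed cut $\gamma$ the argument is symmetric, using values below $\alpha$ and exchanging $\delta$ with its complement.

We have obtained the required equivalence for a composition of sections of operators and of maxima. The successive preimages of $\delta$ under these sections are cuts, as otherwise the final preimage would be trivial. The preimage of a cut under a section of the maximum is that cut or the whole interval. Hence, the sections of maxima can be deleted.\qed
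\end{proof}

Let $N$ be a continuous decreasing involution of $[0,1]$. The associated \emph{nilpotent minimum}~\cite{Fodor} is the t-norm
$$
x\adjoint_N y=\begin{cases}\min\{x,y\}&\text{if }x>N(y)\\0&\text{otherwise}\end{cases}
$$
It is left-continuous, so it has an adjoint implication, but it is never continuous.

\begin{corollary}\label{cor:nilpotent}
Let $\LL$ be the algebra on $[0,1]$ with the conjunctor $\adjoint_N$, no aggregators, and the negation $\neg x=1-x$. Every MANLP on $\LL$ has a stable model if and only if $N(c)<1-c$ for all $c\in(0,1)$.
\end{corollary}
\begin{proof}
Suppose that $N(c)\ge1-c$ for some $c\in(0,1)$. Applying $N$, we also have $N(1-c)\ge c$, so we may assume that $c\ge1/2$. The stable operator of $\langle p\leftarrow_N\neg p;N(c)\rangle$ is at least $1-c$ on $[0,1-c)$, and it is $0$ on $[1-c,1]$. Hence, it has no fix-point.

Now suppose that $N(c)<1-c$ on $(0,1)$. For a cut $\gamma$, put $\gamma^*=\{x\mid1-x\notin\gamma\}$. This is a cut of the other type, and $\gamma^{**}=\gamma$.

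Let a cut $\eta\ne\delta$ be the preimage of a cut $\delta$ under the section $x\mapsto x\adjoint_N y$, and put $c=N(y)$. Then $\eta=\{x>c\}$, and both $c$ and $y=N(c)$ belong to $\delta$. In particular, $0<c<1$. We have $c\notin\eta$ and $N(c)\notin\eta^*=\{x\ge1-c\}$. As the cuts of $[0,1]$ are nested, $\delta$ strictly contains $\eta\cup\eta^*$.

By Proposition~\ref{prop:conj}, for every arc $\gamma\to\delta$ of $\Gamma(\LL)$, the cut $\gamma^*$ is obtained from $\delta$ by taking successive preimages under sections. Therefore, either $\delta=\gamma^*$, or $\delta\cup\delta^*$ strictly contains $\gamma\cup\gamma^*$. Only arcs of the first kind can lie on a cycle, and they are not jumps. Theorem~\ref{th:program}(3) completes the proof.\qed
\end{proof}

For instance, stable models are not guaranteed by the usual nilpotent minimum, with $N(x)=1-x$. They are guaranteed by the one with $N(x)=(1-x)/(1+x)$, although this t-norm is discontinuous along a whole curve and the programs may have arbitrary recursion through negation.

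\section{Conclusions and future work}\label{sec:concl}

Continuity of the connectives is neither sufficient nor necessary for the existence of stable models of multi-adjoint normal logic programs. On $[0,1]^d$, we have replaced it with a parity condition on a graph of cuts. Provided that one conjunctor acts componentwise, this condition characterizes the algebras in which every program can be made stable at any finite set of levels. In the presence of the \L{}ukasiewicz pair, or of the product pair when $d=1$, it characterizes the algebras in which every program has a stable model. For a single program, our conditions are only sufficient.

Several questions remain open. Example~\ref{ex:sharp} exhibits a second obstruction, different from odd cycles, and a criterion for all algebras would have to describe it. On lattices which are not cubes, such as $\mathcal C([0,1])$, our sufficient condition depends on a retraction, and an intrinsic characterization is desirable. Finally, our proofs are not constructive. It would be useful to know for which finitely described connectives the absence of odd cycles can be decided.

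\end{document}
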